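# Uniformity Testing of Huge Objects without the Earth Mover's Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Huge Object Model (Goldreich and Ron, 2023), samples are $n$-bit strings and every bit read is charged for. In exchange, a tester need only reject distributions that are far in earth mover's distance. We ask what happens if the charge is kept but distance is measured in *total variation*. Reading every sample in full turns out to be far from optimal. Testing uniformity on an unknown set of $m$ strings takes $\tilde\Theta(m^{1/6}n)$ queries when $m\le n^{6/5}$, and $\tilde\Theta(m^{2/3}n^{1/3})$ queries when $n^{5/2}\le m\le 2^{n/20}$. The latter matches the upper bound that Canonne, Sen, and Yang obtained for the relaxed problem. For every support size $m$, estimating the entropy, or learning the distribution up to relabeling, takes $\tilde\Theta(m+m^{1/6}n)$ queries. The exponent $1/6$ comes from an extremal theorem on how close a typical member of a set of binary vectors can be to a centroid of other members.

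## 1 Introduction

Distribution testing asks how many samples are needed to decide whether a distribution has a property or is far from it in total variation (TV) distance. When the samples are long strings, reading them is itself a cost. The Distribution over Huge Objects (DoHO) model of Goldreich and Ron [GR23] accounts for this by changing two things at once. First, samples lie in $\{0,1\}^n$ and are read one bit per query. Second, TV is replaced by the smaller earth mover's distance (EMD) with respect to relative Hamming distance, so a tester may treat nearby strings as equal.

A basic problem in both settings is *$m$-uniformity*: is the distribution uniform on some set of $m$ strings? The standard tester takes $O(m^{2/3})$ samples [BC17, DKS18], hence $O(m^{2/3}n)$ queries [CSY25]. Under EMD, $\tilde O(m)$ queries suffice [GR23], and for $m\ge n$ Canonne, Sen, and Yang [CSY26] improved this to $\tilde O(m^{2/3}n^{1/3})$.

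Both savings rely on the relaxed distance. Example 1.4 of [CSY26] considers $m$ strings that differ from one another in $O(1)$ bits, and observes that with few queries per sample they look like a point mass. Their tester therefore never looks inside a heavy cluster of strings. This is legitimate because, for $\log m\ll n$, a point mass *is* close to $m$-uniform in EMD. In TV it is at distance $1-1/m$.

**The question.** There is a simple reason to relax the distance: telling a point mass from the uniform distribution on two adjacent strings takes $\Omega(n)$ queries. But this forces $\Omega(n)$ queries in total, not per sample, and for $m\ge n$ the tester of [CSY26] spends that many anyway. This suggests a question that, to our knowledge, has not been studied.

> *Is the earth mover's relaxation needed to avoid reading the samples? How many bit queries does it take to obtain the guarantees of standard distribution testing?*

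### 1.1 Our results and techniques

In the following statements, the accuracy parameter is a small constant.

**Theorem 1.1** (Estimation (Informal; see Corollaries 3.2 and 4.2)). *For distributions supported on at most $m$ strings, estimating the entropy and learning the distribution in TV up to relabeling both have query complexity $\tilde\Theta(m+m^{1/6}n)$.*

**Theorem 1.2** (Small supports (Informal; see Corollaries 3.2 and 4.2)). *For $m\le n^{6/5}$, testing $m$-uniformity in TV has query complexity $\tilde\Theta(m^{1/6}n)$.*

**Theorem 1.3** (Large supports (Informal; see Theorems 5.1 and 5.4)). *For $n^{5/2}\le m\le 2^{n/20}$, testing $m$-uniformity in TV has query complexity $\tilde\Theta(m^{2/3}n^{1/3})$. Moreover, for all $m,n$ and $m^{2/3}\le\tau\le m^{4/5}$, there is a TV tester with $\tilde O(\tau)$ samples and $\tilde O(\tau+m^2n/\tau^2)$ queries.*

The tradeoff in Theorem 1.3 is the one proved in [CSY26] for EMD. In this range, their result therefore holds with no relaxation. Our lower bounds apply to adaptive algorithms with any number of samples. Adaptivity is essential: non-adaptive TV testers need $\tilde\Omega(m^{2/3}n)$ queries (Remark 5.5).

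| Task (in TV) | Reading samples in full | Our upper bound | Our lower bound |
|---|---|---|---|
| Entropy; learning up to relabeling | $mn$ | $m+m^{1/6}n$ | $m+m^{1/6}n$ |
| $m$-uniformity, $m\le n^{6/5}$ | $m^{2/3}n$ | $m^{1/6}n$ | $m^{1/6}n$ |
| $m$-uniformity, $n^{6/5}<m<n^{5/2}$ | $m^{2/3}n$ | $\min(m,\ m^{2/5}n)$ | $m^{1/6}n+m^{2/3}n^{1/3}$ |
| $m$-uniformity, $n^{5/2}\le m\le 2^{n/20}$ | $m^{2/3}n$ | $m^{2/3}n^{1/3}$ | $m^{2/3}n^{1/3}$ |

*Table 1: Query complexities, up to factors polylogarithmic in $m$. We do not settle the third row, where our bounds differ by a factor of at most $n^{2/9}$.*

### 1.2 Weighing a random sample

Our first algorithm reads one sample $x$ and estimates its probability by counting its copies among $t$ further samples. It probes random bits of these samples. When it finds a disagreement with $x$, it uses that coordinate to discard many samples at once.

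The rate of progress is governed by the squared Euclidean distance from $x$ to the centroid of the surviving samples that differ from $x$. For a worst-case $x$ this can be $1/t$. We show that for a typical $x$ it is $\tilde\Omega(t^{-1/6})$, whichever samples survive.

The proof is an encoding argument. If $x$ is very close to the centroid of a set $S$, then $x$ can be recovered from a typical member of $S$ and a short list of integers. A list with $w$ nontrivial entries leads to the exponent $\frac{w-1}{w(w+1)}$. Over the positive integers its maximum is $1/6$, attained at $w=2$ and $w=3$.

### 1.3 A matching lower bound

The hard instance has $v\approx\sqrt m$ relevant coordinates, hidden among the $n$. Half of the strings are *thin*: they have two nonzero coordinates, and any duplicates are among them. The others are *thick*, with about $m^{1/6}$ random nonzero coordinates.

Each thin string agrees, on its own support, with about $m^{1/3}$ thick strings. To see past them, an algorithm must examine about $m^{1/3}$ strings or discover about $m^{1/3}$ relevant coordinates. Each such step costs about $n/m^{1/6}$ queries.

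### 1.4 Large supports

For large $m$, we split the cube into about $n$ cells of mass $\tilde O(1/n)$ and run a collision test inside a random cell. This requires only about $(m/n)^{2/3}$ samples from the cell, which we can afford to read. The difficulty is to discard the other samples cheaply. We design membership tests whose cost on any fixed string, *summed over all cells*, is $\tilde O(n)$. The test of a random cell then costs $\tilde O(1)$ per sample.

### 1.5 Related work

Work on the DoHO model has used EMD, including the studies of index-invariant properties [CFGMS23], adaptivity [AF24], and support size [AFL24]. The closest work to ours is [CSY26], from which we take the idea of comparing $\ell_2$ and $\ell_3$ norms, as in [BC17, DKS18], on a cheaply recognized part of the domain.

Samples that come with their probabilities are known to make many estimation tasks easy [GMV06, CR14, OS18]. Theorem 3.1 simulates such access approximately, and we pass from it to learning through the relative earthmover distance of Valiant and Valiant [VV11]. Finding equal rows of a matrix is easy under matrix–vector queries, which allow hashing [SWYZ19]; single-bit queries do not.

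Our encoding argument uses majority vectors, as in the halving algorithm [Lit88]. Its nearest combinatorial relative is the theorem of Kushilevitz, Linial, Rabinovich, and Saks [KLRS96] that, among $t$ distinct binary vectors, an average one can be separated from the others by $O(\sqrt t)$ coordinates. That theorem concerns the size of a certificate, whereas we need the cost of finding one. Our thin and thick strings are in the spirit of their points-and-lines example, and the signs we place on them follow Paninski [Pan08]. Our cells come from Patricia tries [Mor68].

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$. The notation $\tilde O(\cdot)$, $\tilde\Omega(\cdot)$ hides factors polylogarithmic in $m$, and $\tilde O_\varepsilon(\cdot)$ also hides factors polynomial in $1/\varepsilon$. Support sizes satisfy $2\le m\le 2^n$. We do not bound running time.

**Definition 2.1** (DoHO access). An algorithm may draw independent samples from an unknown distribution $D$ over $\{0,1\}^n$. A *query* returns one chosen bit of one previously drawn sample. Queries may depend on earlier answers.

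An algorithm making $q$ queries may be assumed to draw at most $q$ samples.

**Definition 2.2** (TV tasks). A distribution is *$m$-uniform* if it is uniform on a set of size $m$. A *TV tester* with parameter $\varepsilon$ accepts $m$-uniform distributions and rejects those at TV distance more than $\varepsilon$ from all of them. To *learn $D$ up to relabeling* is to output a distribution within TV distance $\varepsilon$ of the image of $D$ under some permutation of $\{0,1\}^n$. The required success probability is $2/3$.

**Fact 2.3.** *If $\Pr_{x\sim D}[\,|mD(x)-1|>\alpha\,]\le\alpha<1$, then $D$ is within TV distance $3\alpha$ of an $m$-uniform distribution.*

*Proof.* The set $A=\{x:|mD(x)-1|\le\alpha\}$ has size at least $m(1-\alpha)/(1+\alpha)$. Let $U$ be uniform on an $m$-set that contains $A$ or is contained in $A$. Then $\sum_x\min(D(x),U(x))\ge(1-\alpha)^2/(1+\alpha)\ge1-3\alpha$. ∎

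## 3 Weighing a random sample

The main result of this section holds for every distribution $D$.

**Theorem 3.1.** *For every integer $m\ge2$ and $\gamma\in(0,1/2)$, there is an algorithm with $\tilde O_\gamma(m)$ samples and $\tilde O_\gamma(m+m^{1/6}n)$ queries that draws $x\sim D$ and outputs $\hat p$ such that, with probability at least $1-\gamma$ (also over $x$),*
$$|\hat p-D(x)|\le\gamma\max(D(x),1/m).$$

The following consequences are derived in Appendix A.

**Corollary 3.2.** *With $\tilde O_\varepsilon(m)$ samples and $\tilde O_\varepsilon(m+m^{1/6}n)$ queries, one can (i) test $m$-uniformity in TV; and (ii) if $D$ has support size at most $m$, learn it up to relabeling and estimate its entropy to within $\varepsilon$.*

Fix a list of $t$ strings, not necessarily distinct, which we call *rows*. Let $L=1000\ln(2t)$. For a string $x$ and a nonempty set $S$ of rows, let $f_i$ be the fraction of $y\in S$ with $y_i\ne x_i$. Then $\|f\|_2$ is the Euclidean distance from $x$ to the centroid of $S$. Our algorithm cannot exploit very small entries of $f$, so we leave them out of the definition.

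**Definition 3.3** (Hidden strings). A string $x\in\{0,1\}^n$ is *$K$-hidden* if there is a nonempty set $S$ of rows, none equal to $x$, such that
$$\sum_{i:\ f_i\ge\phi}f_i^2\le\frac1K,\qquad\text{where }\phi=\frac{|S|}{tL}.$$

**Lemma 3.4** (Few strings are hidden). *If $L^2t^{1/6}\le K\le t^{2/3}$, then the number of $K$-hidden strings is at most $C_0L^{13}\,t^{7/6}/K$, where $C_0\ge1$ is an absolute constant.*

We prove this in Section 3.1. First we use it to analyze the following procedure.

---

**Algorithm 1** COUNT

**Require:** A known string $x$, query access to $t$ rows, parameters $k,K,\eta$
**Ensure:** The number of rows equal to $x$, or *fail*

1. Let $R$ be the set of all rows.
2. While $|R|>2k$, for at most $\lceil 8nK\ln(t/\eta)\rceil$ iterations:
   - (a) Draw $y\in R$ and $i\in[n]$ uniformly, and query $y_i$.
   - (b) While $y_i\ne x_i$: delete $y$ from $R$, and return $0$ if $R$ is empty. Then repeatedly redraw $y\in R$ uniformly and query $y_i$, until $y_i\ne x_i$ or $\lceil tL^2/|R|\rceil$ draws have been made.
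3. If $|R|\le2k$, read the rows of $R$ in full and return how many equal $x$. Otherwise return *fail*.

---

**Lemma 3.5** (Counting copies). *Let $k\ge1$ and $\eta\in(0,1/2)$. There is an algorithm that, given $x$, makes $(t+kn+t^{1/6}n)\cdot\mathrm{poly}(L/\eta)$ queries and either fails or returns the exact number of rows equal to $x$. For every list of rows there is a set $H$ of at most $\eta t$ strings such that, if $x\notin H$ and at most $k$ rows equal $x$, the failure probability is at most $\eta$.*

*Proof.* Let $K=C_0L^{13}t^{1/6}/\eta$. If $K>t^{2/3}$, then $t\le\mathrm{poly}(L/\eta)$ and we read every row. Otherwise we run Algorithm 1 and let $H$ be the set of $K$-hidden strings. By Lemma 3.4, $|H|\le\eta t$.

No copy of $x$ is ever deleted, so any returned count is correct. Each batch of draws in Step 2(b) follows a deletion, so all batches together cost at most $\sum_{r\le t}\lceil tL^2/r\rceil=O(tL^3)$. This gives the query bound.

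Suppose that $x\notin H$ has at most $k$ copies. At the start of an iteration, let $S$ be the set of rows in $R$ that differ from $x$, so $|S|\ge|R|/2$. The iteration picks coordinate $i$ and enters the loop 2(b) with probability at least $f_i/(2n)$.

Suppose this happens with $f_i\ge\phi$. Until half of the $f_i|S|$ rows that differ from $x$ at $i$ are deleted, each draw finds one with probability at least $f_i/4\ge|S|/(4tL)$. A batch is allowed at least $tL^2/(2|S|)$ draws, so it finds none with probability at most $e^{-L/8}\le1/(2t)$. By a union bound, half of these rows are deleted with probability at least $1/2$. The expected fraction of $S$ deleted in the iteration is therefore at least
$$\sum_{i:\ f_i\ge\phi}\frac{f_i}{2n}\cdot\frac12\cdot\frac{f_i}2\ \ge\ \frac1{8nK}.$$
At the end of Step 2, the expectation of $|S|\cdot\mathbf 1[|R|>2k]$ is thus at most $\eta$. This quantity is at least $1$ whenever the algorithm fails. ∎

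*Proof of Theorem 3.1.* Let $\kappa=\lceil C\gamma^{-2}\log(m/\gamma)\rceil$ for a large constant $C$. Let $t_{\max}$ be the least power of two that is at least $2\kappa m/\gamma$, let $J=1+\log_2t_{\max}$, and let $\eta=\gamma/(10\kappa J)$.

Draw $x$ and read it. For $t=1,2,4,\dots,t_{\max}$, draw $t$ fresh samples and apply Lemma 3.5 with $k=8\kappa$ to find the number $Z_t$ of copies of $x$. As soon as $Z_t\ge\kappa$, output $Z_t/t$. If a call fails, or no $t$ qualifies, output $0$. The sample and query bounds follow from Lemma 3.5.

Let $p=D(x)$, and call $t$ *relevant* if $tp\le4\kappa$. By Bernstein's inequality, with probability at least $1-\gamma/2$ every relevant $t$ satisfies $|Z_t-tp|\le\gamma\kappa/2$, and in particular $Z_t\le k$. Since $x$ is independent of the fresh samples, the probability that $t$ is relevant and $x\in H$ is at most $\eta t\cdot4\kappa/t$. So, except with a further probability $J(4\kappa+1)\eta\le\gamma/2$, no relevant call fails.

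Assume these events. The algorithm never reaches an irrelevant $t$, since the last relevant value before it has $tp>2\kappa$ and hence $Z_t\ge\kappa$. If it stops at $t$, then $tp\ge\kappa/2$, so $|Z_t/t-p|\le\gamma p$. If it never stops, then $t_{\max}\,p<2\kappa$, so $p<\gamma/m$ and the output $0$ is accurate. ∎

### 3.1 Proof of Lemma 3.4

Choose a witness set $S$ for every hidden string. Fix a power of two $s\le t$, and let $H_s$ consist of the hidden strings with $s\le|S|<2s$. There are fewer than $L$ values of $s$, so it suffices to show that $|H_s|=O(L^{12}t^{7/6}/K)$.

Let $x\in H_s$. Then $\|f\|_\infty\le\max(K^{-1/2},\phi)\le1/L$. If $\theta$ is a nonnegative vector whose nonzero entries are at least $s/(4t)$, then Cauchy–Schwarz gives
$$\langle\theta,f\rangle\le\frac{\|\theta\|_2}{\sqrt K}+\phi\|\theta\|_1\le\frac{\|\theta\|_2}{\sqrt K}+\frac8L\|\theta\|_2^2.\tag{1}$$

**A walk towards $x$.** For a subcube $Q$ containing at least one row, let $Y_Q$ be its set of rows and let $c=c(Q)$ be their coordinatewise majority, with ties broken to $0$. Let $\theta_i$ be the fraction of $Y_Q$ that differs from $c$ at $i$, replaced by $0$ if it is less than $s/(4t)$. Order the coordinates by decreasing $\theta_i$, breaking ties by index.

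Call $Q$ *wide* if $\|\theta\|_2\ge L/\sqrt K$, and *narrow* otherwise. By (1),
$$\langle\theta,f\rangle\le\frac9L\|\theta\|_2^2\ \text{ if $Q$ is wide},\qquad\langle\theta,f\rangle\le\frac{9L}K\ \text{ if $Q$ is narrow}.\tag{2}$$
For each wide $Q$, independently draw a coordinate $i(Q)$, choosing $i$ with probability $\theta_i/\|\theta\|_1$. These draws do not depend on $x$.

The *walk of $x$* starts at the whole cube. At $Q$ it selects a coordinate $i$ as follows, and moves to $\{z\in Q:z_i=x_i\}$.

- If $Q$ is wide, it selects $i(Q)$. This is a *free* step.
- If $Q$ is narrow, it selects the first $i$ in the order with $\theta_i>0$ and $x_i\ne c_i$. This is a *paid* step. If there is no such $i$, the walk stops.

Every step has $0<\theta_i\le1/2$, so $Y_Q$ shrinks strictly and remains nonempty. A paid step multiplies $|Y_Q|$ by $\theta_i<L/\sqrt K\le t^{-1/12}$. Hence there are at most $12$ paid steps.

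**Most of $S$ follows the walk.** A step at coordinate $i$ removes at most an $f_i$ fraction of $S$ from the subcube, and decreases $\ln|Y_Q|$ by at least $\theta_i$. In a free step, conditionally on the past, (2) gives
$$\mathbb E f_i=\frac{\langle\theta,f\rangle}{\|\theta\|_1}\le\frac9L\cdot\frac{\|\theta\|_2^2}{\|\theta\|_1}=\frac9L\,\mathbb E\theta_i.$$
The total decrease of $\ln|Y_Q|$ is at most $\ln t$. So the expected fraction of $S$ removed in the entire walk is at most $(9\ln t+12)/L\le1/50$.

By Markov's inequality and averaging, we can fix the coordinates $i(Q)$ so that, for at least half of the $x\in H_s$, the removed fraction is at most $1/25$. Consider such an $x$, and let $Q^*$ be its last subcube. Since $|Y_{Q^*}|\ge s/2$,
$$\prod_{\text{paid steps}}\theta_i\ge\frac s{2t}.\tag{3}$$
Moreover, $x=c(Q^*)$. Indeed, at every coordinate $i$, at least $(1-1/25-1/L)|S|\ge s/4$ rows of $Y_{Q^*}$ agree with $x$. So $x_i\ne c_i$ would imply $\theta_i>0$, and the walk would not have stopped.

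**Encoding $x$.** Let $y\in S$ lie in $Q^*$. At each paid step we have $y_i=x_i\ne c_i$. Record the rank $g\ge1$ of $i$ within the ordered set $\{j:\theta_j>0,\ y_j\ne c_j\}$.

The row $y$ and the list of ranks determine $x$. To decode, replay the walk with $y$ in place of $x$, using the ranks to select the paid coordinates. On reaching a narrow subcube with no rank left, output its majority.

Every $j$ preceding $i$ has $x_j=c_j$. So $g-1$ is the number of such $j$ with $y_j\ne x_j$. By (2), the average of this number over all $y\in S$ is at most
$$\sum_{j:\ \theta_j\ge\theta_i}f_j\le\mu:=\min\Big(\|f\|_1,\ \frac{9L}{K\theta_i}\Big).$$
Apply Markov's inequality to each of the at most $12$ paid steps. It follows that at least $s/2$ rows $y\in S$ lie in $Q^*$ and have $g-1\le48\mu$ at every paid step. Call these rows *good* for $x$.

**The ranks are small.** Let $A=864L$. We claim that for a good row, the product $G$ of the ranks satisfies
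$$G\le G_0:=2A\,t^{1/6}s/K.\tag{4}$$
Let $w$ be the number of ranks that are at least $2$. Each of these is at most $96\mu$, so (3) gives
$$G\le(A/K)^w\cdot2t/s\qquad\text{and}\qquad G\le(96\|f\|_1)^w.\tag{5}$$
If $s\le\sqrt t$, then $\phi<1/|S|$, so every nonzero $f_i$ exceeds $\phi$. As no row of $S$ equals $x$, in this case
$$1\le\|f\|_1\le|S|\,\|f\|_2^2\le2s/K.\tag{6}$$

If $w=0$, then $G=1$. Now (4) follows from (6) when $s\le\sqrt t$, and from $K\le t^{2/3}$ when $s>\sqrt t$.

If $w\ge1$, then
$$\frac Gs\le2\Big(\frac AK\Big)^w\min\Big(s^{w-1},\frac t{s^2}\Big).$$
For $s\le\sqrt t$ this follows from (5) and (6). For $s>\sqrt t$ the minimum equals $t/s^2$, and the first half of (5) suffices. Taking a geometric mean with weights $\frac2{w+1}$ and $\frac{w-1}{w+1}$ gives
$$\min\Big(s^{w-1},\frac t{s^2}\Big)\le t^{\frac{w-1}{w+1}}\le t^{w/6}.$$
The last inequality is equivalent to $(w-2)(w-3)\ge0$, which holds for every integer. Since $At^{1/6}\le K$, we obtain $G/s\le2(At^{1/6}/K)^w\le2At^{1/6}/K$. This proves (4).

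**Counting.** We may assume that $H_s$ is nonempty, so $1\le G_0\le2t$. The number of lists of at most $12$ positive integers with product at most $G_0$ is at most $13G_0(1+\ln G_0)^{11}\le13G_0L^{11}$. The encoding is injective on pairs $(x,y)$ with $y$ good for $x$. Hence
$$\frac{|H_s|}2\cdot\frac s2\le t\cdot13G_0L^{11},$$
which gives $|H_s|=O(L^{12}t^{7/6}/K)$. ∎

## 4 A matching adaptive lower bound

Asymptotic notation in this section refers to $m\to\infty$.

**Theorem 4.1.** *Let $m\le n^{3/2}$. There are random distributions $D_{\rm yes}$ and $D_{\rm no}$ over $\{0,1\}^n$ such that:*

1. *$D_{\rm yes}$ is $m$-uniform with probability $1-o(1)$;*
2. *$D_{\rm no}$ has support size at most $(3/4+o(1))m$;*
3. *every algorithm making at most $c\,m^{1/6}n/\log^3m$ queries distinguishes them with advantage $o(1)$, where $c>0$ is an absolute constant.*

**Corollary 4.2.** *Let $m$ be sufficiently large. For $m\le n^{3/2}$, TV testing of $m$-uniformity with $\varepsilon=1/5$ requires $\tilde\Omega(m^{1/6}n)$ queries. For all $m\le2^n$ and a small constant $\varepsilon$, each task in Corollary 3.2(ii) requires $\tilde\Omega(m+m^{1/6}n)$ queries.*

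*Proof.* By its support size, $D_{\rm no}$ is $(1/4-o(1))$-far from $m$-uniform and has entropy at most $\ln m-\Omega(1)$. This gives the term $m^{1/6}n$ for $m\le n^{3/2}$. For larger $m$, that term is at most $m$.

For the term $m$, we use the following result of [VV11]. For a small constant $\varepsilon$, it takes $\Omega(m/\log m)$ samples to estimate the entropy of a distribution on $m$ points to within $\varepsilon$. The same holds for estimating the support size to within $\varepsilon m$ when all nonzero probabilities are at least $1/m$. A learner with a smaller constant accuracy solves the latter problem by counting the output probabilities above $1/(2m)$. ∎

**The hard matrices.** Let
$$v=\lfloor\sqrt m/2\rfloor,\qquad p=m^{-1/3},\qquad k=\lfloor m^{1/3}/\log^2m\rfloor.$$
We define random matrices $M_{\rm yes},M_{\rm no}\in\{0,+,-\}^{m\times v}$. Split the row indices uniformly at random into sets $I_e$ of size four, one for each pair $e$ of columns, and a remainder of size $m_0=m-4\binom v2=(1/2+o(1))m$.

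Rows in the remainder are *thick*. Their entries are independent, and equal $+$ or $-$ with probability $p/2$ each. Rows in $I_e$ are *thin* and vanish outside $e$. On $e$, their four sign patterns are the following, in uniformly random order:

- in $M_{\rm yes}$: $(+,+),\ (+,-),\ (-,+),\ (-,-)$;
- in $M_{\rm no}$: $(+,\sigma),\ (+,\sigma),\ (-,-\sigma),\ (-,-\sigma)$, for a uniformly random sign $\sigma$.

These choices are independent for different $e$.

**Lemma 4.3.** *An adaptive algorithm that reads at most $k$ entire rows and $k$ entire columns distinguishes $M_{\rm yes}$ from $M_{\rm no}$ with advantage $o(1)$.*

*Proof of Theorem 4.1.* Divide an $n$-bit string into $\lfloor n/2\rfloor$ *positions* of two bits each, setting any spare bit to $0$. Independently *attach* each column to each position with probability $\rho=10\ln m/n$. Encode a row as follows. At position $j$, the first bit says whether some column attached to $j$ has a $+$ in this row, and the second bit says the same for $-$. Let $D_{\rm yes}$ and $D_{\rm no}$ be the laws of the encoding of a uniformly random row of the respective matrix.

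The matrix $M_{\rm no}$ has at most $m-2\binom v2$ distinct rows, which gives Item 2. Two thick rows coincide with probability at most $e^{-pv}$. By this and a Chernoff bound, with probability $1-o(1)$ the thick rows are distinct and each has between $3$ and $W=\lceil2pv\rceil$ nonzero entries. Since $v\rho=o(1)$, with probability $1-o(1)$ every column is the only one attached to some position. The encoding is then injective, which gives Item 1.

For Item 3, we simulate a $q$-query algorithm by reading rows and columns, assuming that every row has at most $W$ nonzero entries. A sample is simulated by choosing a uniformly random row index. On a query to row $r$ at position $j$, toss $W$ fresh coins of bias $\rho$. Whenever the $l$-th coin lands heads, read row $r$, and read the $l$-th column of its support if there is one.

For a column $a$ and a position $j$, consider the first query at $j$ to a row whose support contains $a$. Call the coin corresponding to $a$ in that query *decisive*, and declare $a$ attached to $j$ if it lands heads. Each coin is decisive for at most one pair $(a,j)$, and whether it is decisive depends only on the matrix and the past. So this samples the attachments with the correct law.

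For each heads, the simulator reads the corresponding column, and can therefore tell whether the coin was decisive. It thus knows every attachment made so far, together with the entries of the attached columns, and can answer each query.

The number of heads is $\mathrm{Bin}(qW,\rho)$. If $q\le k/(2W\rho)=\Theta(m^{1/6}n/\log^3m)$, it is at most $k$ with probability $1-o(1)$. Lemma 4.3 now applies. ∎

*Proof of Lemma 4.3.* Fix a deterministic algorithm that reads nothing twice. We give it extra information. Whenever it reads a thin row, the two columns of its support are read immediately. At the end, further columns are read until the set $T$ of columns read has size exactly $h=3k$.

The *pattern* of a row is its restriction to the columns read so far. At the end, the *pool* consists of the unread rows whose pattern has exactly two nonzero entries. We then also reveal which rows outside the pool are thin, and their supports. All this information forms the *view*.

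Let $\Lambda$ be the probability of the view under $M_{\rm no}$ divided by its probability under $M_{\rm yes}$. The advantage is at most $\mathbb E_{\rm yes}\max(1-\Lambda,0)$. So it suffices to show that $\Lambda\to1$ in probability under $M_{\rm yes}$. From now on the algorithm runs on $M_{\rm yes}$.

Call a pair $e$ *marked* if a row of $I_e$ is read while some column of $e$ is still unread. Let $\sigma_e$ be the product of that row's two signs. Call the run *spoiled* if a thin row is read after both of its columns. In an unspoiled run, exactly one row of each marked pair is read, and no other thin row is.

**Step 1: the likelihood ratio.** For a pair $e\subseteq T$, let $b_e=(b^{++},b^{+-},b^{-+},b^{--})$ count the thick pool rows whose pattern is supported on $e$, according to their signs. Define
$$A^+=\frac{b^{++}b^{--}}{(b^{+-}+1)(b^{-+}+1)},\qquad A^-=\frac{b^{+-}b^{-+}}{(b^{++}+1)(b^{--}+1)},$$
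$$F=\frac{A^++A^-}2,\qquad\psi=\frac{A^+-A^-}{A^++A^-}.$$
We claim that in an unspoiled run in which all these counts are positive,
$$\Lambda=\prod_{e\subseteq T}F(b_e)\prod_{e\text{ marked}}\big(1+\sigma_e\psi(b_e)\big).\tag{7}$$

For a pair $e\not\subseteq T$, the view shows $I_e$ and the signs of its rows in at most one column. In both models these are two $+$ and two $-$ in random order. So such pairs contribute equally to the two probabilities.

It remains to sum over the ways of completing the sets $I_e$, for $e\subseteq T$, from the pool. Every completion leaves the same number of thick rows in the pool, and each of their patterns has probability $(p/2)^2(1-p)^{h-2}$. Hence the thick rows contribute a common factor, and the sum factorizes over $e$.

Given $I_e$, each permitted assignment of signs has probability $1/24$ in $M_{\rm yes}$ and $1/12$ in $M_{\rm no}$. For unmarked $e$, the pool contains $b^{\alpha\beta}+1$ rows with signs $(\alpha,\beta)$ on $e$, so the ratio is
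$$\frac{\frac1{12}\left[\binom{b^{++}+1}2\binom{b^{--}+1}2+\binom{b^{+-}+1}2\binom{b^{-+}+1}2\right]}{\frac1{24}\prod_{\alpha,\beta}(b^{\alpha\beta}+1)}=F.$$
If $e$ is marked by a row with signs $(+,+)$, the ratio is
$$\frac{\frac1{12}\,b^{++}\binom{b^{--}+1}2}{\frac1{24}(b^{+-}+1)(b^{-+}+1)(b^{--}+1)}=A^+=F\cdot(1+\psi).$$
The other signs are symmetric, which proves (7).

Let $\lambda=m_0(p/2)^2(1-p)^{h-2}=\Theta(m^{1/3})$, so that $k/\lambda=O(1/\log^2m)$. Suppose the entries of $b$ are within $\Delta\in[1,\lambda/10]$ of $\lambda$. Then $A^\pm=1+O(\Delta/\lambda)$, and
$$\frac{\partial F}{\partial b^{++}}=\frac12\Big(\frac{A^+}{b^{++}}-\frac{A^-}{b^{++}+1}\Big)=O(\Delta/\lambda^2).$$
The same bound holds for the other variables. As $F(\lambda,\lambda,\lambda,\lambda)=1-O(1/\lambda)$, we get
$$F=1+O(1/\lambda+\Delta^2/\lambda^2),\qquad\psi=O(\Delta/\lambda).\tag{8}$$
In this range, the partial derivatives of $\ln F$ and $\ln(1\pm\psi)$ are $O(1/\lambda)$.

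**Step 2: removing adaptivity.** Generate the thick rows lazily from an $m_0\times h$ array $Z$, whose entries are independent and distributed like thick entries. When the $l$-th column is read, the unread thick rows take their entries from column $l$ of $Z$. When a thick row is read, its missing entries are drawn from separate randomness.

Identify each column of $T$ with its index in the reading order. Let $z_e$ count, by signs, the rows of $Z$ whose support is exactly $e$. Each count has mean $\lambda$. Since at most $k$ rows are read,
$$\sum_e\|z_e-b_e\|_1\le k.\tag{9}$$
Let $\mathcal E$ be the event that all entries of all $z_e$ are within $\Delta_0=C\sqrt{\lambda\log m}$ of $\lambda$. For a large constant $C$, Chernoff bounds give $\Pr[\mathcal E]=1-o(1)$.

On $\mathcal E$, at all times, each pattern with two nonzero entries is shared by at least $\lambda-\Delta_0-k\ge\lambda/2$ unread rows. At most one of these rows is thin, and they are exchangeable given everything read so far. Thus the run is spoiled with probability at most $2k/\lambda+\Pr[\neg\mathcal E]=o(1)$.

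Also on $\mathcal E$, by (9) and the derivative bounds, replacing every $b_e$ by $z_e$ changes the logarithm of (7) by $O(k/\lambda)=o(1)$. We make this replacement and treat the two products in turn.

**Step 3: the first product.** We use the bound $d_{\rm TV}(\mathrm{Bin}(N,\pi),\mathrm{Poi}(N\pi))\le\pi$ [BH84]. A row of $Z$ has exactly two nonzero entries with probability at most $(hp)^2=o(1)$. Up to TV error $o(1)$, we may therefore take the number of such rows to be Poisson. The entries of the $z_e$ then become independent $\mathrm{Poi}(\lambda)$ variables.

For $X\sim\mathrm{Poi}(\lambda)$ we have $\mathbb E\frac1{X+1}=(1-e^{-\lambda})/\lambda$. Hence $\mathbb EF(z_e)=(1-e^{-\lambda})^2$. By (8),
$$\mathbb E(F(z_e)-1)^2=O(\log^2m/\lambda^2).$$
Here deviations beyond $\Delta_0$ contribute negligibly, by Cauchy–Schwarz: they have probability at most $m^{-10}$, and $F(z)\le\|z\|_1^2$.

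Since $h^2\log^2m/\lambda^2=o(1)$, Chebyshev's and Markov's inequalities show that $\sum_e(F(z_e)-1)$ and $\sum_e(F(z_e)-1)^2$ tend to $0$ in probability. So the first product tends to $1$.

**Step 4: the second product.** By (8), on $\mathcal E$ we have $|\psi(z_e)|\le\delta$ for some $\delta=O(\sqrt{\log m/\lambda})$. Let $\psi^*$ equal $\psi$ when $\psi$ is defined and $|\psi|\le\delta$, and let it be $0$ otherwise.

Condition on the locations of the nonzero entries of $Z$ and on all randomness outside $Z$. Expose the signs of $Z$ one column at a time. Each column $l$ is the later column of at most one marked pair $e$, and both $e$ and $\sigma_e$ are determined before column $l$ is exposed. The vector $z_e$ is determined once it is exposed. Negating column $l$ swaps $A^+$ and $A^-$, and so negates $\psi^*(z_e)$.

Thus $\sum_{e\text{ marked}}\sigma_e\psi^*(z_e)$ is a sum of martingale differences, at most $k$ of which are nonzero. Its second moment is at most $k\delta^2=o(1)$. On $\mathcal E$ we have $\psi(z_e)=\psi^*(z_e)$ and $\sum_{e\text{ marked}}\psi(z_e)^2\le k\delta^2$. So the second product also tends to $1$ in probability. ∎

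## 5 Testing $m$-uniformity for large supports

**Theorem 5.1.** *For every $m^{2/3}\le\tau\le m^{4/5}$, there is a TV tester for $m$-uniformity with $\tilde O_\varepsilon(\tau)$ samples and $\tilde O_\varepsilon(\tau+m^2n/\tau^2)$ queries.*

The choice $\tau=\min(m^{2/3}n^{1/3},m^{4/5})$ gives $\tilde O_\varepsilon(m^{2/3}n^{1/3}+m^{2/5}n)$ queries. The first term dominates when $m\ge n^{5/2}$. The tester rests on two statements, proved in Appendix B.

**Lemma 5.2** (Cheap cells). *Given a nonempty set of at most $N$ strings, called pivots, one can partition $\{0,1\}^n$ into at most $2N$ cells, each with an error-free randomized membership test, so that:*

1. *each cell is the union of at most one pivot and at most two lexicographic intervals containing no pivot;*
2. *for every string $y$, the expected number of queries to $y$, summed over the tests of all cells, is $O((N+n)\log^2(2N))$.*

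For a set $C$, let $\Phi(C)=\sum_{x\in C}D(x)(mD(x)-1)^2$. Given $\mathrm{Poi}(t)$ samples in which $x$ appears $Z_x$ times, let
$$\hat\Phi=\sum_{x\in C}\left(\frac{m^2Z_x(Z_x-1)(Z_x-2)}{t^3}-\frac{2mZ_x(Z_x-1)}{t^2}+\frac{Z_x}t\right).$$

**Claim 5.3.** *Let $t=\Gamma m^{2/3}N^{1/3}$, where $\Gamma\ge1$ and $N\le m$. Then $\mathbb E\hat\Phi=\Phi(C)$ and*
$$\operatorname{Var}\hat\Phi=O\big((\Phi(C)+D(C)+1/N)^2/\Gamma\big).$$

---

**Algorithm 2** The TV tester for large supports

**Require:** DoHO access to $D$, parameters $m,\tau,\varepsilon$

1. Set $\alpha=\varepsilon/3$, $N=\lceil\tau^3/m^2\rceil$, $\Gamma=C_1\alpha^{-7}\log^2(2N)$ for a large constant $C_1$, and $t=\Gamma m^{2/3}N^{1/3}$.
2. Read $N$ samples in full, and form the cells of Lemma 5.2 with them as pivots.
3. Repeat $\lceil10/\alpha\rceil$ times:
   - (a) Read a fresh sample in full, and let $C$ be its cell.
   - (b) Draw $\mathrm{Poi}(t)$ samples and run the test of $C$ on each. Read in full those that belong to $C$.
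   - (c) If $\hat\Phi>\alpha^3/(16N)$, **reject**.
4. **Accept**.

---

*Proof of Theorem 5.1.*

**Completeness.** Let $D$ be $m$-uniform. Cut its support greedily, in lexicographic order, into blocks of mass at least $10\ln(2N)/N$, possibly leaving a lighter final block. With probability at least $0.99$, every full block contains a pivot. By Lemma 5.2(1) and $N\le m$, every cell then has mass at most $\mu=O(\log(2N)/N)$.

Since $\Phi(C)=0$, Claim 5.3 and Chebyshev's inequality show that each repetition rejects with probability $O(\log^2(2N)/(\Gamma\alpha^6))=O(\alpha/C_1)$. For large $C_1$, the total is at most $0.01$.

**Soundness.** Let $D$ be $\varepsilon$-far from $m$-uniform. By Fact 2.3, the set $B=\{x:|mD(x)-1|>\alpha\}$ has mass greater than $\alpha$. Call a cell *rich* if
$$D(C\cap B)\ge\frac\alpha4\max\Big(D(C),\frac1{2N}\Big).$$
The other cells together contain mass at most $\alpha/2$ from $B$. So some repetition chooses a rich cell, except with probability $e^{-5}$.

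For a rich cell, $\Phi(C)\ge\alpha^2D(C\cap B)$. This is at least twice the rejection threshold, and it implies $D(C)+1/N=O(\Phi(C)/\alpha^3)$. By Claim 5.3, that repetition rejects with probability $1-O(1/(\Gamma\alpha^6))\ge0.99$.

**Sample and query complexity.** The expected number of samples is $\tilde O_\varepsilon(\tau)$. Suppose that all cells have mass at most $\mu$. Each cell is then chosen with probability at most $\mu$, so by Lemma 5.2(2) the membership test costs $\tilde O(1+n/N)$ per sample in expectation. Reading the members costs at most $\mu n$ per sample in expectation. The expected number of queries is therefore
$$\tilde O_\varepsilon(Nn+\tau+\tau n/N)=\tilde O_\varepsilon(\tau+m^2n/\tau^2),$$
where we used $\tau\le m^{4/5}$ to bound $Nn$.

To make both bounds hold for every $D$ in the worst case, reject as soon as either is exceeded by a factor of $100$. This preserves soundness and adds at most $0.02$ to the completeness error. ∎

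**Theorem 5.4.** *For sufficiently large $m$ with $n\le m\le2^{n/20}$, every TV tester for $m$-uniformity with $\varepsilon=1/5$ makes $\Omega((m^2n/\log m)^{1/3})$ queries.*

*Proof.* Write $m=6a+r$ with $0\le r<6$. Let $P_{\rm yes}$ be uniform on $m$ elements. Let $P_{\rm no}$ have $8a$ elements of mass $1/(2m)$, $a$ elements of mass $2/m$, and $r$ elements of mass $1/m$. Both have collision probability exactly $1/m$, and $P_{\rm no}$ is at distance $5a/(2m)>1/5$ from $m$-uniform.

Label each element with an independent string whose bits are independent $\mathrm{Bernoulli}(\rho)$ variables, where $\rho=4\ln m/n\le1/2$. Two labels coincide with probability at most $e^{-\rho n}=m^{-4}$, so all labels are distinct with probability $1-o(1)$.

Consider a tester with $q\le m/10$ queries and $q$ samples. A *class query* on a sample returns the set of all samples that come from the same element. We simulate the tester by class queries.

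For each bit query, toss a coin of bias $\rho$, and on heads make a class query on the sample. Define bit $j$ of an element to be the coin of the first query at coordinate $j$ to any of its samples. If the class of the queried sample has been revealed, the simulator can identify this coin. Otherwise all coins of that element were tails, and the answer is $0$. With probability at least $0.95$, the simulation makes at most $20q\rho$ class queries.

Now consider a class query on a sample outside all revealed classes, and let $u$ be the number of other such samples. Condition on the earlier answers and on the elements behind them. The remaining samples are independent draws from a distribution $P'$, obtained by conditioning on avoiding at most $q$ elements. In both cases,
$$\|P'\|_\infty=O(1/m),\qquad\|P'\|_2^2=1/m+O(q/m^2).$$
So the new class has size $2$ with probability $u/m+O(q^2/m^2)$, and size at least $3$ with probability $O(q^2/m^2)$. Given its size, its other members are uniformly random.

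The conditional laws of each answer in the two cases are thus at TV distance $O(q^2/m^2)$. Constant advantage requires $q\rho\cdot q^2/m^2=\Omega(1)$, which is the claimed bound. If instead $q>m/10$, the bound holds because $n\le m$. ∎

**Remark 5.5** (Non-adaptive testers). Suppose $2m\le2^n$. Label the elements of $P_{\rm yes}$ and $P_{\rm no}$ by a random injection into the strings that vanish outside a random set $J$ of $\lceil\log_2(2m)\rceil$ coordinates. With probability at least $0.95$, a fixed set of $q$ queries meets $J$ in at most $u=20q|J|/n$ samples. These samples reveal only their partition into classes. By the proof above, the partition gives advantage $O(u^3/m^2)$. Hence non-adaptive TV testers need $\Omega(m^{2/3}n/\log m)$ queries.

## A Deferred proofs from Section 3

*Proof of Corollary 3.2.* (i) Let $\alpha=\varepsilon/3$ and $\gamma=\alpha/100$. Run the algorithm of Theorem 3.1 independently $\lceil10/\alpha\rceil$ times, and accept if every output satisfies $|m\hat p-1|\le\gamma$. All outputs are accurate with probability at least $0.89$, and in that case an $m$-uniform $D$ is accepted.

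If $D$ is $\varepsilon$-far, then by Fact 2.3 some run draws $x$ with $|mD(x)-1|>\alpha$, except with probability $e^{-10}$. An accurate output for this $x$ causes rejection.

(ii) Let $\ell=\ln(m/\gamma)$, with $\gamma$ chosen below. Write $P=D(x)$ for $x\sim D$, and let $\nu_D$ be the law of $\ln\max(P,\gamma/m)$. It is supported on $[-\ell,0]$. Since $D$ has support size at most $m$, we have $\Pr[P<\gamma/m]\le\gamma$.

Apply Theorem 3.1 with $\lceil m/\gamma\rceil$ in place of $m$, and clip $\hat p$ to $[\gamma/m,1]$. With probability at least $1-2\gamma$, we have $P\ge\gamma/m$ and $|\hat p/P-1|\le\gamma$. So the law of $\ln\hat p$ is within Wasserstein distance $O(\gamma\ell)$ of $\nu_D$.

On the line, this distance is the $L_1$ distance between distribution functions. Hence, with probability at least $0.9$, the empirical law of $O(\gamma^{-2})$ independent runs is also within $O(\gamma\ell)$ of $\nu_D$. Its negated mean estimates the entropy $-\mathbb E\ln P$ to within $O(\gamma\ell)$, since the truncation of $P$ changes that expectation by at most $\gamma$.

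To learn $D$, output a distribution $D'$ with support size at most $m$ for which $\nu_{D'}$ is closest to the empirical law. Then $\nu_D$ and $\nu_{D'}$ are at Wasserstein distance $O(\gamma\ell)$. Define $P'$ from $D'$ as $P$ was defined from $D$, and let
$$N_D(u)=|\{x:D(x)>u\}|=\mathbb E\big[\mathbf 1[P>u]/P\big].$$
For every coupling of $P$ and $P'$, the TV distance between the sorted versions of $D$ and $D'$ is
$$\frac12\int_0^1|N_D(u)-N_{D'}(u)|\,du\le\mathbb E\left[1-\frac{\min(P,P')}{\max(P,P')}\right]\le\mathbb E\min(1,|\ln P-\ln P'|).$$
Choose a coupling that is optimal for $\nu_D$ and $\nu_{D'}$. The right-hand side is then at most $2\gamma+O(\gamma\ell)$. Taking $\gamma=c\,\varepsilon/\log(m/\varepsilon)$ for a small constant $c$ completes the proof. ∎

## B Deferred proofs from Section 5

*Proof of Lemma 5.2.* Consider the trie of all prefixes of pivots. Group together the prefixes that are extended by the same set of pivots, and call the groups *segments*. There are at most $2N-1$ segments. Each has the form $\{u_{\le a},\dots,u_{\le b}\}$ for some pivot $u$, where either $b=n$ or the trie branches at $u_{\le b}$.

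The cell of a segment consists of the strings whose longest prefix in the trie lies in that segment. If $b=n$, these are the strings starting with $u_{\le a}$, and exactly one of them is a pivot. If $b<n$, these are the strings starting with $u_{\le a}$ but not with $u_{\le b}$, and none is a pivot. This proves Item 1.

The *weight* of a segment is the number of pivots extending it. Its *level* is $j$ if its weight lies in $[2^j,2^{j+1})$. A segment has at most one child of the same level, and weights strictly decrease downwards. So the segments of level $j$ form downward *chains*, each with at most $2^j$ segments.

Among the topmost prefixes of these chains, none is a prefix of another. Hence there are at most $N/2^j$ chains of level $j$. Let $\mathcal T_j$ be the binary decision tree, with one leaf per chain, that always queries the first coordinate on which the remaining topmost prefixes disagree.

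For a segment $\{u_{\le a},\dots,u_{\le b}\}$ of level $j$, the test on $y$ is as follows.

1. Check the conditions on the path of $\mathcal T_j$ that leads to its chain, *starting at the leaf and moving towards the root*. Reject at the first violation.
2. If $b<n$, read coordinates $a+1,\dots,b$. Reject if $y$ agrees with $u$ on all of them.
3. Read coordinates $1,\dots,a$ in random order. Reject at the first disagreement with $u$, and accept if there is none.

Every member of the cell starts with the topmost prefix of its chain, so it passes Step 1. Steps 2 and 3 check the definition of the cell. The test is therefore always correct.

Fix $y$ and a level $j$. In any subtree of $\mathcal T_j$, exactly one leaf has all its conditions within that subtree satisfied by $y$. So each internal node is checked on behalf of exactly two leaves, one from each child. Over all segments of level $j$, Step 1 thus costs at most $2\cdot(N/2^j)\cdot2^j=2N$.

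Exactly one chain passes Step 1. Its segments lie along a common pivot $u$, and their intervals $(a,b]$ are disjoint. So Step 2 costs at most $n$ in total.

Finally, consider the $r$-th segment from the top of this chain that reaches Step 3. Here $y$ differs from $u$ in at least $r-1$ of the first $a$ coordinates, so Step 3 takes at most $(n+1)/r$ queries in expectation. Summing over $r\le N$, and then over the at most $\log_2(2N)$ levels, proves Item 2. ∎

*Proof of Claim 5.3.* The variables $Z_x\sim\mathrm{Poi}(tD(x))$ are independent. For $Z\sim\mathrm{Poi}(\nu)$ and $j\le3$, the falling factorial $(Z)_j$ has mean $\nu^j$ and variance $O(\nu^j+\nu^{2j-1})$. The formula for the mean gives $\mathbb E\hat\Phi=\Phi(C)$.

Let $V=2\Phi(C)+3D(C)+1/N$. For $z\ge0$ and $j\in\{1,2,3\}$ we have $z^{j-1}\le2(z-1)^2+3$. Taking $z=mD(x)$ gives
$$\sum_{x\in C}(tD(x))^j\le E_j:=t^jm^{1-j}V.$$
Also $E_j\ge\Gamma^j(m/N)^{1-j/3}\ge\Gamma^j$. By monotonicity of $\ell_p$ norms, $\sum_{x\in C}(tD(x))^{2j-1}\le E_j^{2-1/j}$. Therefore
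$$\operatorname{Var}\Big(\frac{m^{j-1}}{t^j}\sum_{x\in C}(Z_x)_j\Big)=O\Big(\frac{V^2}{E_j^2}\big(E_j+E_j^{2-1/j}\big)\Big)=O(V^2/\Gamma).$$
The statistic $\hat\Phi$ is a linear combination of these three quantities with coefficients $1,-2,1$, so the same bound holds for its variance. ∎
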